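\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{claim}{Claim}

\newcommand{\mix}{\mathrm{mix}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\sgn}{\mathrm{sgn}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\cor}{\mathrm{cor}}
\newcommand{\R}{\mathbf{R}}
\DeclareMathOperator{\E}{\mathbf{E}}
\DeclareMathOperator{\pr}{\mathbf{P}}
\DeclareMathOperator{\Var}{\mathbf{Var}}
\DeclareMathOperator*{\argmax}{argmax}

\title{Self-Calibrated SLaM: Distilling Linear Models\\ without Knowing the Teacher's Accuracy}
\author{Claude}
\date{Autonomous unpublished manuscript}

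\begin{document}
\maketitle

\begin{abstract}
Student-Label Mixing (SLaM) trains a student on the noisy labels of a teacher. Kontonis et al.\ proved that it learns a $\gamma$-margin halfspace to error $\epsilon$ from $O(1/(\beta^2\gamma^2\epsilon^2))$ labels. Their theorem needs the exact accuracy $\alpha(x)$ of the teacher at every example, and an advantage of at least $\beta$ over guessing everywhere. We remove both requirements and allow any number of classes. The accuracy may be an \emph{unknown} monotone function of the teacher's confidence, and no clean label is used. With candidate sets of constant size, our polynomial-time algorithm returns a linear student from $O(V/(\gamma^2\epsilon^2))+\widetilde O(1/(\beta^2\gamma^2\epsilon))$ labels, where $\beta$ is now a quantile of the advantage and $V\le1/\beta^2$ is an average noise level. For a broad family of teachers this saves a factor of nearly $1/\epsilon$ and matches the information-theoretic lower bound up to logarithms. In the original setting, which includes random classification noise, we also reduce the cost of confidence $1-\delta$ from $\log(1/\delta)/\gamma^2$ to $1/\gamma^2+\log(1/\delta)/\gamma$.
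\end{abstract}

\section{Introduction}

A large model can label far more data than people can, but a student trained on its labels inherits its mistakes. Kontonis, Iliopoulos, Trinh, Baykal, Menghani and Vee \cite{slam} proposed SLaM as a remedy: the student's prediction is passed through a model of the teacher's noise before it is compared with the teacher's label. Their main theorem \cite[Theorem 5.1]{slam} concerns a halfspace with margin $\gamma$ and a teacher that is right on $x$ with probability $\alpha(x)$, where $|2\alpha(x)-1|\ge\beta$.\footnote{This is the condition their proof uses. Their statement has the inequality reversed.} It shows that one of the first $O(1/(\beta^2\gamma^2\epsilon^2))$ iterates has error at most $\epsilon$.

That theorem treats two classes, pays for the noisiest example, and assumes an oracle for $\alpha(x)$. The oracle is the most serious gap. In practice, SLaM fits $\alpha$ as a monotone function of the teacher's confidence on a clean validation set. The proof makes progress of order $\beta\gamma\epsilon$ per step, so a direct perturbation argument asks for $\alpha$ to that precision. Even for a constant $\alpha$, this can take order $1/(\beta\gamma\epsilon)^2$ clean labels, more than are needed to learn the halfspace with no teacher.

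We show that the student can calibrate itself. Examples of similar confidence have nearly the same accuracy. On a small group of such examples, we pick the mixing coefficient at which the update stops pushing along the student's own scores. This coefficient may be a poor estimate of the truth, but its bias has a sign that helps the student. We prove the following.
\begin{enumerate}
\item A linear student with any number of classes can be learned in polynomial time from a teacher of unknown monotone accuracy, without clean labels. The coefficient of $1/\epsilon^2$ in the sample size depends on the average noise and not on the worst case (Theorem~\ref{thm:main}).
\item If the teacher's advantage obeys a Tsybakov condition with exponent $\kappa\le2$, the sample size is $\widetilde O(\gamma^{-2}\epsilon^{-1-2/\kappa})$. Up to logarithms this is optimal, even among inefficient learners that know $\alpha$ (Corollary~\ref{cor:tsybakov}). With the oracle, the theorem of \cite{slam} gives $O(\gamma^{-2}\epsilon^{-2-2/\kappa})$.
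\item In the exact setting of \cite{slam}, and also under Massart noise, the coefficient of $\log(1/\delta)$ in the best previous sample bounds can be divided by $1/\gamma$ (Theorem~\ref{thm:confidence}).
\end{enumerate}

\section{Related Work}

\textbf{Learning Halfspaces with Noisy Labels.}
Efficient algorithms for random classification noise (RCN) \cite{al88} go back to \cite{bylander,bfkv}. Independently of \cite{slam}, Diakonikolas et al.\ \cite{ddkwz} obtained $\widetilde O(1/(\gamma^2\epsilon^2))$ samples, with a leading term proportional to the constant flip rate. They also showed that efficient statistical query algorithms need a quadratic dependence on $1/\epsilon$. If the flip rate is an arbitrary unknown function bounded by $\eta$ (Massart noise), error $\eta+\epsilon$ on the noisy labels is attainable \cite{dgt,ckmy}, and $\widetilde O(1/(\gamma^2\epsilon^2))$ samples suffice \cite{ckst,dz}. Such a guarantee does not recover the ground truth, and there is strong evidence that recovery is intractable \cite{ckmy,dkmr}. Some structure on $\alpha$ therefore seems necessary. Another line of work lets the noise depend monotonically on the distance to the \emph{unknown} boundary \cite{isotron,menon,ckmy}. Our score is observed and may be unrelated to that distance.

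\smallskip\noindent
\textbf{More Than Two Classes.}
A known invertible confusion matrix can be corrected for \cite{louche,patrini}, while general known matrices are hard for statistical query algorithms already with three classes \cite{dmrt}. Recent robust multiclass learners make assumptions on the marginal distribution \cite{az,dim}. We assume only a margin, and our noise rate is unknown and varies with the example.

\smallskip\noindent
\textbf{Techniques We Build On.}
The noise model and the form of the update come from \cite{slam}, and the link between confidence and accuracy from \cite{weighted}. Cancelling noise by combining examples on both sides of the current hypothesis appears in \cite{bylander,bfkv}. Judging an annotator by agreement with the current model appears in \cite{khetan}, and the Isotron \cite{isotron} alternates Perceptron steps with monotone fits. Sorting by a covariate to eliminate an unknown function of it is classical \cite{yatchew}, as is taking smaller steps on noisier data \cite{song}. Our generalization argument adapts sample compression \cite{lw}. Theorem~\ref{thm:confidence} uses the inverse-margin update of \cite{ckst,dz} with a slightly overstated noise rate, as in \cite{dgt}. The new point there is that the resulting extra drift pays for the variance of the process.

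\section{Self-Calibrated Student-Label Mixing}

Examples $x$ are drawn from a distribution $X$ on the unit ball of $\R^d$, and $g(x)\in[L]$ is the true class. A student is a matrix $W\in\R^{L\times d}$. Its error is $\err(W)=\pr_{x\sim X}[\argmax_j(Wx)_j\ne g(x)]$, with ties broken by a fixed rule. In particular, the student does not consult the teacher at test time. We say that $g$ has \emph{margin} $\gamma$ if some $W^\ast$ of Frobenius norm at most $1$ satisfies
\[
(W^\ast x)_{g(x)}\ge(W^\ast x)_j+\gamma\qquad\text{for all $j\ne g(x)$ and all $x$ in the support of $X$.}
\]
A $\gamma$-margin halfspace with unit normal $w^\ast$ qualifies, with rows $\pm w^\ast/\sqrt2$.

\paragraph{Modelling the Teacher.}
As in \cite{slam}, a mistaken teacher picks a random wrong class among its top few candidates.

\begin{definition}[Monotone Noisy Teacher]\label{def:teacher}
With each $x$ the learner observes a candidate set $S(x)\ni g(x)$ with $2\le|S(x)|\le k\le L$, a type $\tau(x)\in[m]$, a score $s(x)\in\R$, and a label $y$. The label equals $g(x)$ with unknown probability $\alpha(x)\ge1/|S(x)|$, and is otherwise uniform on $S(x)\setminus\{g(x)\}$. The \emph{advantage} of the teacher is
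\[
b(x)=\frac{|S(x)|\,\alpha(x)-1}{|S(x)|-1}\in[0,1].
\]
We assume that $b(x)\le b(x')$ whenever $\tau(x)=\tau(x')$ and $s(x)\le s(x')$.
\end{definition}

The basic case is $m=1$ and $|S(x)|=k$. There the assumption says that $\alpha$ is a nondecreasing function of the confidence $s$, with no smoothness required. Types allow a separate curve for each size of candidate set, or for each of several teachers.

An equivalent description is that $y=g(x)$ with probability $b(x)$, and $y$ is otherwise drawn from the uniform distribution $u(x)\in\R^L$ on $S(x)$. Let $e_j$ be the $j$-th basis vector and write $\mix(f;b)=bf+(1-b)u(x)$. For distributions $f$ on $S(x)$ this is the mixing operation of \cite{slam}, and
\begin{equation}\label{eq:mean}
\E[e_y\mid x]=\mix(e_{g(x)};b(x)).
\end{equation}

\paragraph{Training the Student without $\alpha(x)$.}
We first describe the idea informally. Take a group of examples with a common advantage $b$, let $h_i$ be the student's guess on $x_i$, and consider the update
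\[
U=\sum_i\big(e_{y_i}-\mix(e_{h_i};\hat b)\big)x_i^\top .
\]
Choose $\hat b$ so that $\langle U,W\rangle=0$. If all guesses are right, $\hat b$ is an unbiased estimate of $b$. Wrong guesses can only lower its mean $\mu$. The expected residual of example $i$ is
\[
(b-\mu)(e_{g_i}-u_i)+\mu\,(e_{g_i}-e_{h_i}).
\]
For $0\le\mu\le b$, both terms correlate nonnegatively with $W^\ast x_i$, and a wrong guess contributes at least $b\gamma/2$ \emph{whatever $\mu$ is}. So we never need an accurate estimate of $b$. The group only has to be large enough that clipping $\hat b$ at zero does not push $\mu$ noticeably above $b$. About $k^2/\beta^2$ examples suffice, up to a logarithm. Groups this small can be cut from the sample sorted by score, and monotonicity makes their advantages nearly constant on average.

\paragraph{The Three Stages.}
The first stage of the algorithm estimates the advantage within a constant factor, which determines the step sizes. The second makes the group updates above. The third compresses one iterate by a Perceptron run on that iterate's own predictions. Appendix~\ref{app:algorithm} gives the details.

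\section{Guarantees for Linear Students and Noisy Halfspaces}

\begin{theorem}[Self-Calibrated SLaM Convergence]\label{thm:main}
There is an absolute constant $C$ for which the following holds. Let $\beta,\gamma,\epsilon\in(0,1]$. Suppose that $g$ has margin $\gamma$, that the teacher satisfies Definition~\ref{def:teacher}, and that $\pr[b(x)<\beta]\le\epsilon/100$. Set
\[
V=\E_{x\sim X}\left[\frac{1-\alpha(x)}{\max(b(x),\beta)^2}\right].
\]
Given $\beta,\gamma,\epsilon,k$ and $n$ independent teacher-labeled examples, where
\begin{equation}\label{eq:n}
n\ge C\left(\frac{kV}{\gamma^2\epsilon^2}+\frac{mk^2\log^2(nL)}{\beta^2\gamma^2\epsilon}\right),
\end{equation}
the algorithm of Appendix~\ref{app:algorithm} runs in time $\mathrm{poly}(n,d,L)$ and, with probability at least $99\%$, returns $\widehat W$ with $\err(\widehat W)\le\epsilon$.
\end{theorem}

\begin{remark}[Comparison with SLaM]
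The setting of \cite{slam} is a special case. When $\alpha$ is known, flip the labels wherever $\alpha(x)<1/2$, and take $s(x)=|2\alpha(x)-1|$, $m=1$ and $k=L=2$. Since $V\le1/\beta^2$, the first term of \eqref{eq:n} is at most their bound, up to a constant. The second term is at most their bound once $\epsilon\le1/\log^2n$. If $V=O(\epsilon/\beta^2)$, the total is $\widetilde O(1/(\beta^2\gamma^2\epsilon))$.
\end{remark}

Kontonis et al.\ asked whether the information-theoretic rate can be matched. For constant noise, \cite{ddkwz} gives evidence that efficient algorithms cannot match it. The answer is positive under a Tsybakov condition \cite{tsybakov} with exponent at most $2$. This covers, for example, an advantage that is uniform on $[0,1]$.

\begin{corollary}[Optimal Distillation]\label{cor:tsybakov}
Fix $\kappa\in(0,2]$. Suppose that $g$ has margin $\gamma$, that the teacher satisfies Definition~\ref{def:teacher}, and that $\pr[b(x)<t]\le t^\kappa$ for all $t\in(0,1]$. Then $\widetilde O(mk^2\gamma^{-2}\epsilon^{-1-2/\kappa})$ examples and polynomial time suffice for error $\epsilon$ with probability $99\%$.

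Conversely, let $\gamma\le1/2$, $\epsilon\le1/32$ and $d\ge1/\gamma^2$. Every learner with this error guarantee needs $\Omega(\gamma^{-2}\epsilon^{-1-2/\kappa})$ examples, even if $L=2$, $m=1$, $\alpha$ is known and time is unlimited.
\end{corollary}

Our second theorem concerns the failure probability $\delta$. In \cite{slam} the sample size for confidence $1-\delta$ is $O(\log(1/\delta)/(\beta^2\gamma^2\epsilon^2))$. The bounds of \cite{ddkwz,ckst,dz} also multiply $1/(\gamma^2\epsilon^2)$ by at least $\log(1/\delta)$.

\begin{theorem}[High-Confidence Learning of Noisy Halfspaces]\label{thm:confidence}
Let $\|w^\ast\|=1$, and suppose that $\|x\|\le1$ and $|w^\ast\cdot x|\ge\gamma$ on the support of $X$. Let $y\in\{\pm1\}$ equal $\sgn(w^\ast\cdot x)$ with probability $\alpha(x)$, and let $\epsilon,\delta\in(0,1/2]$. In each case below, a polynomial-time algorithm finds the stated $w$ with probability at least $1-\delta$.
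\begin{enumerate}
\item If $\alpha$ is known and $|2\alpha(x)-1|\ge\beta$ for all $x$, then
\[
O\left(\frac1{\beta^2\epsilon^2}\Big(\frac1{\gamma^2}+\frac{\log(1/\delta)}{\gamma}\Big)\right)
\]
examples give $\pr[\sgn(w\cdot x)\ne\sgn(w^\ast\cdot x)]\le\epsilon$.
\item If $\alpha$ is unknown, $\alpha(x)\ge1-\eta$ for a given $\eta$, and $\epsilon\le1-2\eta$, then $O(\epsilon^{-2}(\gamma^{-2}+\gamma^{-1}\log(1/\delta)+\log(1/\epsilon)))$ examples give $\pr[\sgn(w\cdot x)\ne y]\le\eta+\epsilon$.
\end{enumerate}
\end{theorem}

\begin{remark}[Learning Halfspaces with RCN]
Part 1 includes RCN. The sample size $O(1/(\beta^2\gamma^2\epsilon^2))$, for which earlier analyses give a constant failure probability, is enough for failure probability $e^{-1/\gamma}$.
\end{remark}

\section{Conclusion and Limitations}

Monotonicity in the teacher's confidence can replace both the accuracy oracle in the analysis of SLaM and the clean validation set in its implementation. For the teachers of Corollary~\ref{cor:tsybakov}, with $k$ and $m$ fixed, neither ignorance of $\alpha$ nor polynomial running time costs more than logarithmic factors.

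For constant $\alpha$ and constant $\delta$ we do not improve the rate $1/(\gamma^2\epsilon^2)$. We assume that the candidate sets are given and contain the true class. We do not know whether the dependence on $k$ and $m$ in \eqref{eq:n} is necessary, or whether Theorem~\ref{thm:confidence} extends to the setting of Theorem~\ref{thm:main}. Our results are theoretical and concern linear students only.

\appendix

\section{Notation}

We write $\|\cdot\|$ for the Euclidean and Frobenius norms, $\langle\cdot,\cdot\rangle$ for the Frobenius inner product, and $(t)_+=\max(t,0)$. For the $i$-th example we abbreviate $g(x_i)$, $S(x_i)$, $u(x_i)$, $\alpha(x_i)$, $b(x_i)$ to $g_i$, $S_i$, $u_i$, $\alpha_i$, $b_i$. We put $\sigma_i=(1-\alpha_i)/\max(b_i,\beta)^2$, so that $\E\sigma_i=V$. The \emph{unlabeled sample} consists of $x_1,\dots,x_n$ with their candidate sets, types and scores. We often use that two probability vectors are at distance at most $\sqrt2$.

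\section{Detailed Description of the Algorithm}\label{app:algorithm}

With an absolute constant $C_1$ fixed in Claim~\ref{clm:mistakes}, set
\[
p=\left\lceil\frac{2^{11}\ln n}{\beta^2\gamma^2}\right\rceil,\qquad
r=\left\lceil\frac{2k^2\ln(kn/\beta)}{\beta^2}\right\rceil,\qquad
T=\left\lfloor\frac n{16r}\right\rfloor,\qquad
\lambda=\frac{C_1}{\gamma\epsilon n}.
\]
A label is looked at only when the description says that it is \emph{read}.

\subsection{Stage 1: Estimating the Advantage within a Constant Factor}

\begin{enumerate}
\item Sort the examples of each type by score. Cut them into consecutive \emph{cells} of $8p$ examples, leaving a remainder of fewer than $8p$. Split each cell into $p$ runs of eight, and read the label of one uniformly random example in each run. Let $I_j$ be the set of examples read in cell $j$.
\item For each cell $j$ and each $c$ in the grid $\{\beta/2,\beta,2\beta,4\beta,\dots\}\cap(0,2)$, compute within $\pm\beta\gamma/32$ the value
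\[
F_j(c)=\max_{\|W\|\le1}\ \frac1p\sum_{i\in I_j}\Big[(e_{y_i}-u_i)\cdot Wx_i-c\max_{h\in[L]}(e_h-u_i)\cdot Wx_i\Big].
\]
The objective is concave and $5$-Lipschitz, so projected subgradient ascent does this in polynomial time. \emph{Accept} $c$ if the computed value is at most $\beta\gamma/8$. Let $c_j$ be the smallest accepted value, or the largest grid value if none is accepted.
\item \emph{Keep} cell $j$ if its type has cells $j-1$ and $j+1$, and if $c_{j-1}\ge\beta$ and $c_{j+1}\le8c_{j-1}$. The unread examples of a kept cell become \emph{active} and receive the \emph{level} $\ell=c_{j-1}/2\ge\beta/2$. Examples outside the kept cells are \emph{discarded}. Abort if more than $\epsilon n/10$ are discarded.
\end{enumerate}

\subsection{Stage 2: Self-Calibrated Updates}

Set $W^{(0)}=0$. For $t=0,\dots,T-1$, do the following with $W=W^{(t)}$.
\begin{enumerate}
\item Toss one fair coin. For each active $i$, let the guess $h_i$ be the top class of $Wx_i$, with one exception: on tails, if the second class is within $\gamma/4$ of the top, let $h_i$ be the second class.
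\item Put $v_i=Wx_i+\frac\gamma2e_{h_i}$ and $\Phi_i=(e_{h_i}-u_i)\cdot v_i$. Coordinate $h_i$ of $v_i$ exceeds every other coordinate by at least $\gamma/4$ and at most $\sqrt2+1/2$. Since $|S_i|\ge2$, we have $\gamma/8\le\Phi_i<2$. The \emph{scale} of $i$ is the number $\phi\in\{\gamma/8,\gamma/4,\gamma/2,\dots\}$ with $\phi\le\Phi_i<2\phi$.
\item Partition the active examples into \emph{buckets} by type, level and scale. Sort each bucket by score and cut it into consecutive \emph{groups} of $r$ examples, leaving fewer than $r$ over. Choose a group $B$ uniformly among all groups, and let $\ell$ and $\phi$ be its level and scale. Read the labels of $B$ and make its examples inactive.
\item For $i\in B$, define the \emph{vote} $f_i(j)=(e_j-u_i)\cdot v_i/\Phi_i$ of each $j\in S_i$, and the weight $\omega_i=\phi/\Phi_i\in(1/2,1]$. Compute
\[
\hat b=\Big(\frac1r\sum_{i\in B}f_i(y_i)\Big)_+,\qquad
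U=\sum_{i\in B}\omega_i\big(e_{y_i}-\hat b\,e_{h_i}-(1-\hat b)u_i\big)x_i^\top .
\]
Let $W^{(t+1)}$ be the projection of $W+(\lambda/\ell)U$ onto the unit ball.
\end{enumerate}

\subsection{Stage 3: Compressing the Student}

Draw $t^\ast$ uniformly from $\{0,\dots,T-1\}$. Call $i\in[n]$ \emph{confident} if some coordinate $a_i$ of $W^{(t^\ast)}x_i$ exceeds all others by more than $\gamma/4$. Start from $\widehat W=0$. While some confident $i$ and some $j\ne a_i$ satisfy $(\widehat Wx_i)_j\ge(\widehat Wx_i)_{a_i}$, add $(e_{a_i}-e_j)x_i^\top$ to $\widehat W$. Return $\widehat W$.

This is the multiclass Perceptron. Each addition raises $\langle\widehat W,W^{(t^\ast)}\rangle$ by at least $\gamma/4$ and $\|\widehat W\|^2$ by at most $2$. By Cauchy--Schwarz there are at most $D=\lfloor32/\gamma^2\rfloor$ additions.

\section{Distilling Linear Models with Unknown Accuracy}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
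The number of buckets in any step is at most $J=m\log_2(4/\beta)\log_2(32/\gamma)$. By \eqref{eq:n} we have $n\ge1/(\beta\gamma)$, so the running time is polynomial. For the same reason $r=O(k^2\log(nL)/\beta^2)$ and $J=O(m\log(n)/\gamma)$. Hence, for an absolute constant $C_0$,
\begin{equation}\label{eq:small}
\max\left\{mp\log_2\frac4\beta,\ \ \frac{Jr}\gamma,\ \ \frac{r\ln(nL)}{\gamma^2},\ \ \frac{kV}{\gamma^2\epsilon}\right\}\le\frac{C_0}{C}\,\epsilon n .
\end{equation}
We take $C$ large in terms of $C_0$ and $C_1$. In particular $rJ\le n/5$, $rT\ge n/32$, $D\le n/4$ and $\lambda\le\gamma/(1056r)$.

If the algorithm does not abort, at least $n-n/10-n/8-n/16\ge0.7n$ examples are active at all times. At most $rJ$ of them are left out of the groups. So the number $K$ of groups in any step satisfies
\begin{equation}\label{eq:groups}
\frac n{2r}\le K\le\frac nr .
\end{equation}
No label is read twice, and the choice of which labels to read never depends on unread labels. Thus, given the unlabeled sample and the history, the labels about to be read are independent and distributed as in Definition~\ref{def:teacher}.

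We begin with Stage 1. Let $\mathcal G$ be the event that the algorithm does not abort and that every active example $i$, of level $\ell$, has $\ell\le b_i\le32\ell$.

\begin{claim}\label{clm:levels}
$\pr[\mathcal G]\ge1-1/500$.
\end{claim}
\begin{proof}
Let $\nu_j=\frac1p\sum_{i\in I_j}(e_{y_i}-\E e_{y_i})x_i^\top$, where the expectation is over the label. Then $\E\|\nu_j\|\le1/\sqrt p\le\beta\gamma/32$, and changing one label changes $\|\nu_j\|$ by at most $\sqrt2/p$. McDiarmid's inequality gives
\[
\pr\big[\|\nu_j\|>\beta\gamma/16\big]\le e^{-p(\beta\gamma/32)^2}\le n^{-2}.
\]
By a Chernoff bound, at most $\epsilon n/50$ examples have $b_i<\beta$, except with probability $e^{-\epsilon n/300}$. Assume this bound holds and that $\|\nu_j\|\le\beta\gamma/16$ for all cells. The excluded probability is at most $1/n+e^{-\epsilon n/300}\le1/500$.

Let $b_j^-$ and $b_j^+$ be the smallest and largest advantages in cell $j$. Write $\Psi_i(W)=\max_h(e_h-u_i)\cdot Wx_i\ge0$. By \eqref{eq:mean}, the objective defining $F_j(c)$ equals
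\[
\langle\nu_j,W\rangle+\frac1p\sum_{i\in I_j}\big[b_i(e_{g_i}-u_i)\cdot Wx_i-c\,\Psi_i(W)\big].
\]
If $c\ge b_j^+$, every bracket is nonpositive. Then $F_j(c)\le\beta\gamma/16$ and $c$ is accepted. This applies to the largest grid value, which is at least $1$. If $c\le b_j^-/2$, take $W=W^\ast$. Since $(e_{g_i}-u_i)\cdot W^\ast x_i=\Psi_i(W^\ast)\ge\gamma/2$, we get $F_j(c)\ge c\gamma/2-\beta\gamma/16\ge3\beta\gamma/16$, and $c$ is rejected. Finally, if $c_j\ge\beta$ then $c_j/2$ is a rejected grid value. Therefore
\[
c_j>b_j^-/2,\qquad\text{and}\qquad c_j<2b_j^+\ \text{ whenever }c_j\ge\beta .
\]
For $i$ in a kept cell $j$, monotonicity now gives
\[
\ell=c_{j-1}/2<b_{j-1}^+\le b_i\le b_{j+1}^-<2c_{j+1}\le32\ell .
\]

It remains to count discarded examples. In each type we lose the remainder and the first and last cells. We may also lose the cells $j$ with $b_{j-1}^-<\beta$. Their number is at most one more than the number of cells in which all advantages are below $\beta$. Any other discarded cell has $b_{j-1}^-\ge\beta$. Then $c_{j-1}>\beta/2$, so $c_{j-1}\ge\beta$, and so $c_{j+1}>8c_{j-1}$. This implies
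\[
b_{j+1}^+>c_{j+1}/2>4c_{j-1}>2b_{j-1}^- .
\]
For $j$ in one residue class modulo $3$, the triples $\{j-1,j,j+1\}$ are disjoint. A monotone sequence in $[\beta,1]$ doubles at most $\log_2(1/\beta)$ times, so each type has at most $3\log_2(1/\beta)$ such cells. In total, at most $\epsilon n/50+8pm(4+3\log_2(1/\beta))$ examples are discarded. By \eqref{eq:small} this is at most $\epsilon n/10$.
\end{proof}

The next lemma is the core of the proof.

\begin{lemma}[Self-Calibrated Step]\label{lem:step}
Assume $\mathcal G$, and condition on the unlabeled sample and everything that happens before the labels of $B$ are read in step $t$. Let $b^-$ and $b^+$ be the smallest and largest advantages in $B$, and let $\zeta=b^+-b^-+\beta/n$. Then
\[
\E\|W^{(t+1)}-W^\ast\|^2\le\|W^{(t)}-W^\ast\|^2-\frac{\lambda\gamma}8\sum_{i\in B}\1\{h_i\ne g_i\}+\frac{5\lambda r\zeta}{\ell}+10240\,\lambda^2k\sum_{i\in B}\sigma_i .
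\]
\end{lemma}
\begin{proof}
Write $W=W^{(t)}$. All sums over $i$ range over $B$.

\emph{The votes.} Coordinate $h_i$ of $v_i$ is the largest, so $f_i\le1$. Also $f_i$ has mean zero on $S_i$, and hence takes values in $[1-k,1]$. Averaging $(1-f_i)(f_i+k-1)\ge0$ over $S_i$ shows that $f_i^2$ has mean at most $k-1$ there. If $h_i=g_i$ then $f_i(g_i)=1$. Recall that $y_i$ equals $g_i$ with probability $b_i$ and is otherwise uniform on $S_i$, and note that $1-b_i\le2(1-\alpha_i)$. It follows that $\E f_i(y_i)=b_if_i(g_i)\le b_i$ and
\begin{equation}\label{eq:votevar}
\Var f_i(y_i)\le b_i(1-b_i)f_i(g_i)^2+(1-b_i)(k-1)\le2k(1-\alpha_i)+k^2b_i\1\{h_i\ne g_i\}.
\end{equation}

\emph{The bias of $\hat b$.} Let $A=\frac1r\sum_if_i(y_i)$, so that $\hat b=(A)_+$, and let $\mu=\E\hat b$. The variable $A'=A-\E A+b^+$ satisfies $A'\ge A$ and $A'\ge-k$. Thus $\hat b\le A'+k\1\{A'<0\}$. By Hoeffding's inequality and $b^+\ge\ell\ge\beta/2$,
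\[
\mu\le b^++k\,e^{-2r(b^+)^2/k^2}\le b^++\beta/n .
\]
Put $\mu'=\min(\mu,b^-)$. Then $0\le\mu'\le b_i$ for all $i\in B$, and $0\le\mu-\mu'\le\zeta$. Define
\[
P=\sum_i\big[(b_i-\mu')+\mu'\1\{h_i\ne g_i\}\big],
\qquad\text{so that}\qquad
\sum_ib_i\1\{h_i\ne g_i\}\le P\le\sum_ib_i\le32r\ell .
\]

\emph{The drift.} Write $U=\sum_i\omega_id_ix_i^\top$, where $d_i=(e_{y_i}-u_i)-\hat b(e_{h_i}-u_i)$. By \eqref{eq:mean},
\begin{equation}\label{eq:residual}
\E d_i=(b_i-\mu')(e_{g_i}-u_i)+\mu'(e_{g_i}-e_{h_i})-(\mu-\mu')(e_{h_i}-u_i).
\end{equation}
For every outcome of the labels, the choice of $\hat b$ gives
\[
\sum_i\omega_i\,d_i\cdot v_i=\phi\sum_i\big(f_i(y_i)-\hat b\big)=\phi r(A-\hat b)\le0 .
\]
Let $z_i=W^\ast x_i+\frac\gamma2e_{h_i}$. Since $(W^\ast-W)x_i=z_i-v_i$, we obtain $\langle U,W^\ast-W\rangle\ge\sum_i\omega_i\,d_i\cdot z_i$. Coordinate $g_i$ of $z_i$ exceeds all others by at least $\gamma/2$, and any two coordinates differ by at most $2$. Hence
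\[
(e_{g_i}-u_i)\cdot z_i\ge\frac\gamma4,\qquad
(e_{g_i}-e_{h_i})\cdot z_i\ge\frac\gamma2\1\{h_i\ne g_i\},\qquad
|(e_{h_i}-u_i)\cdot z_i|\le2 .
\]
Together with \eqref{eq:residual} and $1/2<\omega_i\le1$, these give
\begin{equation}\label{eq:drift}
\E\langle U,W^\ast-W\rangle\ge\gamma P/8-2r\zeta .
\end{equation}

\emph{The second moment.} By \eqref{eq:residual}, $\|\E U\|\le\sqrt2(P+r\zeta)$. Moreover,
\[
U-\E U=\sum_i\omega_i(e_{y_i}-\E e_{y_i})x_i^\top-(\hat b-\mu)\sum_i\omega_i(e_{h_i}-u_i)x_i^\top .
\]
Let $N=\sum_i(1-\alpha_i)$. By independence, the first term has mean squared norm at most $\sum_i\E\|e_{y_i}-e_{g_i}\|^2=2N$. The map $(\cdot)_+$ is $1$-Lipschitz, so $\Var\hat b\le\Var A$. By \eqref{eq:votevar}, the second term therefore has mean squared norm at most $2r^2\Var A\le4kN+2k^2P$. As $k\ge2$,
\[
\E\|U\|^2\le4P^2+4r^2\zeta^2+10kN+4k^2P .
\]
We have $P\le32r\ell$, $\zeta\le32\ell$, $k^2\le r\ell$ and $\max(b_i,\beta)\le32\ell$. These yield
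\begin{equation}\label{eq:second}
\frac{\E\|U\|^2}{\ell^2}\le132r\,\frac P\ell+128r\,\frac{r\zeta}\ell+10240\,k\sum_i\sigma_i .
\end{equation}

Projection does not increase the distance to $W^\ast$, so
\[
\E\|W^{(t+1)}-W^\ast\|^2\le\|W-W^\ast\|^2-\frac{2\lambda}\ell\E\langle U,W^\ast-W\rangle+\frac{\lambda^2}{\ell^2}\E\|U\|^2 .
\]
Substitute \eqref{eq:drift} and \eqref{eq:second}. Since $132r\lambda\le\gamma/8$, the terms in $P$ sum to at most $-\lambda\gamma P/(8\ell)$, and the terms in $\zeta$ sum to at most $5\lambda r\zeta/\ell$. The lemma follows because $P/\ell\ge\sum_i\1\{h_i\ne g_i\}$.
\end{proof}

Let $M_t$ be the number of examples $i$ that are active at the start of step $t$ and satisfy
\[
(W^{(t)}x_i)_{g_i}\le\max_{j\ne g_i}(W^{(t)}x_i)_j+\gamma/4 .
\]

\begin{claim}\label{clm:mistakes}
$\pr[\mathcal G\text{ holds and }M_{t^\ast}>\epsilon n/10]\le1/500$.
\end{claim}
\begin{proof}
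Fix the unlabeled sample and an outcome of Stage 1 in $\mathcal G$. Let $\widehat V=\frac1n\sum_{i=1}^n\sigma_i$. Given the history before step $t$, we average the last three terms of Lemma~\ref{lem:step} over the coin and the choice of $B$, using \eqref{eq:groups}.

An example counted by $M_t$ has $h_i\ne g_i$ on heads if $g_i$ is not its top class, and on tails otherwise. At most $rJ$ active examples lie in no group. Hence
\[
\E\sum_{i\in B}\1\{h_i\ne g_i\}\ge\frac rn\Big(\frac{M_t}2-rJ\Big).
\]
Within a bucket, the advantages lie in $[\ell,32\ell]$ and are nondecreasing along the sorted order. The values $(b^+-b^-)/\ell$ of its groups therefore sum to at most $31$. It follows that
\[
\E\frac\zeta\ell\le\frac{31J}K+\frac2n\le\frac{64Jr}n .
\]
Lastly, each example belongs to $B$ with probability at most $2r/n$, so $\E\sum_{i\in B}\sigma_i\le2r\widehat V$.

Now sum the lemma over $t$. Using $\|W^{(0)}-W^\ast\|\le1$, we get
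\[
\frac{\lambda\gamma r}{16n}\sum_{t<T}\E M_t\le1+T\left(\frac{321\lambda Jr^2}n+20480\,\lambda^2kr\widehat V\right).
\]
Divide by $\lambda\gamma rT/16$ and recall that $rT\ge n/32$. Then average over the unlabeled sample and Stage 1, using $\E[\1_{\mathcal G}\widehat V]\le V$. For an absolute constant $C_2$,
\[
\frac{\E[\1_{\mathcal G}M_{t^\ast}]}n\le C_2\left(\frac1{\lambda\gamma n}+\frac{Jr}{\gamma n}+\frac{\lambda kV}\gamma\right)
=C_2\left(\frac\epsilon{C_1}+\frac{Jr}{\gamma n}+\frac{C_1kV}{\gamma^2\epsilon n}\right).
\]
Fix $C_1=10^4C_2$. By \eqref{eq:small}, the right side is at most $\epsilon/5000$ for large $C$. Markov's inequality completes the proof.
\end{proof}

The set of active examples evolves adaptively, so Claim~\ref{clm:mistakes} does not yet bound the true error. We show that every inaccurate matrix that Stage 3 could produce has many mistakes whose labels stay unread. For a sequence $\pi$ of $D$ triples $(i,a,j)\in[n]\times[L]^2$, let
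\[
W_\pi=\sum_{(i,a,j)\in\pi}(e_a-e_j)x_i^\top,
\]
and let $E_\pi\subseteq[n]$ be the set of examples that $W_\pi$ misclassifies. Both depend only on the unlabeled sample.

\begin{claim}\label{clm:survive}
With probability at least $1-1/500$, for every $\pi$ with $\err(W_\pi)>\epsilon$, the labels of more than $\epsilon n/4$ examples in $E_\pi$ are never read.
\end{claim}
\begin{proof}
Fix $\pi$ and condition on the at most $D$ examples it names. At least $3n/4$ other examples are independent of $W_\pi$. By a Chernoff bound, the probability that $\err(W_\pi)>\epsilon$ and $|E_\pi|<\epsilon n/2$ is at most $e^{-\epsilon n/24}$.

Next condition on the whole unlabeled sample, which fixes $E=E_\pi$. Labels are read in rounds: one for each run of eight in Stage 1, and one for each step of Stage 2. Let $R_j\in[0,r]$ be the number of labels of $E$ read in round $j$, with $R_j=0$ after an abort. Given the past, the mean of $R_j$ in Stage 1 is one eighth of the number of elements of $E$ in the run. In Stage 2 it is at most $2r|E|/n$, by \eqref{eq:groups}. These deterministic bounds sum to at most $|E|/8+2rT|E|/n\le|E|/4$.

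Applying $e^{R_j/r}\le1+(e-1)R_j/r$ round by round gives $\E\exp(\sum_jR_j/r)\le\exp((e-1)|E|/(4r))$. Thus
\[
\pr\Big[\sum_jR_j\ge|E|/2\Big]\le e^{-(3-e)|E|/(4r)}\le e^{-|E|/(15r)} .
\]
So the claim fails for this $\pi$ with probability at most $e^{-\epsilon n/24}+e^{-\epsilon n/(30r)}$. There are $(nL^2)^D$ sequences, and \eqref{eq:small} makes the union bound at most $1/500$.
\end{proof}

We now combine the claims. With probability at least $1-3/500$, the event $\mathcal G$ holds, $M_{t^\ast}\le\epsilon n/10$, and the conclusion of Claim~\ref{clm:survive} holds. Padding with triples that have $a=j$, we can write $\widehat W=W_\pi$ for some $\pi$.

Suppose that $\err(\widehat W)>\epsilon$. Then $\widehat W$ misclassifies more than $\epsilon n/4$ examples whose labels are never read. At most $\epsilon n/10$ of these were discarded, so more than $\epsilon n/10$ are active at step $t^\ast$. On the other hand, an active example not counted by $M_{t^\ast}$ is confident with $a_i=g_i$, so $\widehat W$ classifies it correctly. This gives $M_{t^\ast}>\epsilon n/10$, a contradiction.
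\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:tsybakov}]
Take $\beta=(\epsilon/100)^{1/\kappa}$, so that $\pr[b(x)<\beta]\le\epsilon/100$. Since $\kappa\le2$,
\[
V\le1+\int_\beta^1\frac{2\pr[b(x)<t]}{t^3}\,dt\le\beta^{\kappa-2}\Big(1+2\ln\frac1\beta\Big)=\widetilde O(\epsilon/\beta^2).
\]
Both terms of \eqref{eq:n} are then $\widetilde O(mk^2/(\beta^2\gamma^2\epsilon))$, which is the upper bound.

The lower bound is the standard hypercube argument; compare \cite{tsybakov,mn}. Let $q=\lfloor1/\gamma^2\rfloor-1\ge1/(2\gamma^2)$ and $\beta_0=(8\epsilon)^{1/\kappa}\le1/2$. Give each of the first $q$ basis vectors of $\R^d$ mass $8\epsilon/q$ and advantage $\beta_0$. Give the next basis vector the remaining mass and advantage $1$. Let $s=b$, and let $w^\ast$ have independent uniform entries $\pm1/\sqrt{q+1}$ on these $q+1$ coordinates. All hypotheses hold, and only the labels depend on $w^\ast$.

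Flipping one of the first $q$ signs changes the law of the sample by a Kullback--Leibler divergence of
\[
\frac{8\epsilon n}q\,\beta_0\ln\frac{1+\beta_0}{1-\beta_0}\le\frac{24\epsilon\beta_0^2n}q .
\]
If $n\le q/(200\epsilon\beta_0^2)$, Pinsker's inequality bounds the total variation distance by $1/4$. Each of these $q$ points is then misclassified with probability at least $3/8$. So with probability at least $2/7$ more than $q/8$ of them are misclassified, and the error exceeds $\epsilon$. Hence some $w^\ast$ defeats the learner unless $n=\Omega(\gamma^{-2}\epsilon^{-1-2/\kappa})$.
\end{proof}

\section{Learning Noisy Halfspaces with High Confidence}

In this section $g(x)=\sgn(w^\ast\cdot x)$ and $\cor(w)=\E[y\,\sgn(w\cdot x)]$, with $\sgn(0)=1$. Both parts of Theorem~\ref{thm:confidence} follow from one lemma.

\begin{lemma}[Pessimistic Mixing]\label{lem:pessimistic}
Let $X$ and $w^\ast$ be as in Theorem~\ref{thm:confidence}. Let $y\in[-1,1]$ satisfy $\E[y\mid x]=b(x)g(x)$ with $b(x)\ge\beta$. Let $0<\theta\le\beta$ and $T\ge4\theta^{-2}(\gamma^{-2}+\gamma^{-1}\ln(3/\delta))$. Starting from $w^{(0)}=0$, and using a fresh example $(x,y)$ in each step, set
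\[
w^{(t+1)}=w^{(t)}+\lambda G^{(t)},\qquad
G^{(t)}=\frac{y-(\beta-\theta)\,\sgn(w^{(t)}\cdot x)}{|w^{(t)}\cdot x|+\gamma}\,x,\qquad
\lambda=\frac\gamma{2\sqrt T}.
\]
Then $\frac1T\sum_{t<T}\cor(w^{(t)})\ge\beta-4\theta$ with probability at least $1-\delta/3$.
\end{lemma}
\begin{proof}
Let $Z_t=G^{(t)}\cdot(w^\ast-w^{(t)})$. Expand $\|w^{(t+1)}-w^\ast\|^2$, sum over $t$, and use $\|G^{(t)}\|\le2/\gamma$. For every outcome,
\begin{equation}\label{eq:regret}
\sum_{t<T}Z_t\le\frac1{2\lambda}+\frac{2\lambda T}{\gamma^2}=\frac{2\sqrt T}\gamma\le\theta T .
\end{equation}
Condition on the past, write $w=w^{(t)}$ and $h=\sgn(w\cdot x)$, and put
\[
\Delta=\frac{|(w^\ast-w)\cdot x|}{|w\cdot x|+\gamma}\le\frac{1+|w\cdot x|}{\gamma+|w\cdot x|}\le\frac1\gamma .
\]
We claim that
\begin{equation}\label{eq:surplus}
\E[Z_t\mid x]\ge\beta-\E[yh\mid x]-2\theta+\theta\Delta .
\end{equation}
Suppose first that $h=g(x)$, and let $\rho=(|w^\ast\cdot x|-|w\cdot x|)/(|w\cdot x|+\gamma)$. Then $\rho\ge-1$ and $|\rho|=\Delta$, so $\rho\ge\Delta-2$. Hence
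\[
\E[Z_t\mid x]=(b(x)-\beta)\rho+\theta\rho\ge\beta-b(x)+\theta(\Delta-2).
\]
If instead $h\ne g(x)$, then $\Delta=(|w^\ast\cdot x|+|w\cdot x|)/(|w\cdot x|+\gamma)\ge1$. As $b(x)+\beta\ge2\theta$,
\[
\E[Z_t\mid x]=(b(x)+\beta-\theta)\Delta\ge\beta+b(x)-2\theta+\theta\Delta .
\]
This proves \eqref{eq:surplus}.

The term $\theta\Delta$ pays for the variance. Indeed $|Z_t|\le2\Delta$, so $Z_t^2\le4\Delta/\gamma$. Take $\xi=\theta\gamma/4$. Then $|\xi Z_t|\le1$ and $\xi^2Z_t^2\le\xi\theta\Delta$. Using $e^{-a}\le1-a+a^2$ for $|a|\le1$, and then \eqref{eq:surplus}, we get
\[
\E e^{-\xi Z_t}\le1-\xi\E Z_t+\xi\theta\E\Delta\le\exp\big(-\xi(\beta-\cor(w)-2\theta)\big).
\]
Applying this step by step shows that $\exp\big(\xi\sum_{t<T}(\beta-\cor(w^{(t)})-2\theta-Z_t)\big)$ has expectation at most $1$. By Markov's inequality and \eqref{eq:regret}, with probability at least $1-\delta/3$,
\[
\sum_{t<T}\big(\beta-\cor(w^{(t)})\big)\le2\theta T+\theta T+\frac{4\ln(3/\delta)}{\theta\gamma}\le4\theta T .\qedhere
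\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:confidence}]
For part 1, replace $y$ by $\beta y/(2\alpha(x)-1)\in[-1,1]$, whose conditional mean is $\beta g(x)$. Then $\cor(w)=\beta(1-2\,\err(w))$, where $\err(w)=\pr[\sgn(w\cdot x)\ne g(x)]$. Apply Lemma~\ref{lem:pessimistic} with $\theta=\beta\epsilon/8$. Except with probability $\delta/3$, the iterates have average error at most $\epsilon/4$, so at least half of them have error at most $\epsilon/2$.

Draw $\lceil\log_2(3/\delta)\rceil$ iterates independently and uniformly. One of them has error at most $\epsilon/2$, except with probability $\delta/3$. By Hoeffding's inequality, $O(\log(1/\delta)/(\beta\epsilon)^2)$ fresh examples estimate $\cor$ within $\beta\epsilon/2$ for all of them, except with probability $\delta/3$. The iterate with the largest estimate has $\cor(w)\ge\beta(1-2\epsilon)$, and so has error at most $\epsilon$.

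For part 2, apply the lemma to the original labels with $\beta=1-2\eta$ and $\theta=\epsilon/4$. Since $\pr[\sgn(w\cdot x)\ne y]=(1-\cor(w))/2$, except with probability $\delta/3$ some iterate errs on $y$ with probability at most $\eta+\epsilon/2$. Estimate this probability within $\epsilon/4$ for all $T$ iterates from $O(\log(T/\delta)/\epsilon^2)$ fresh examples, and return the best iterate. As $\log(T/\delta)=O(\log(1/(\gamma\epsilon\delta)))$, the total sample size is as stated.
\end{proof}

\end{document}
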